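# How Often Can Test Error Exceed Training Error for a Stationary Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether serial dependence alone, with no overfitting, can make the test error of a forecasting rule exceed its training error with probability tending to one. It cannot. For every stationary, integrable loss sequence, the sample sizes along which this happens have upper logarithmic density at most $1/2$, and a bounded ergodic process attains the bound. When the fold length and the distance between the folds are drawn from an explicit scale-invariant law, the test error is the larger one with probability asymptotically at most $3/4$. This constant is also attained. If the training error converges at rate $n^{H-1}$, the sharp constants become $H/2$ and $1/2+H/4$. No mixing condition is used. As an application, we determine the largest logarithmic density of sample sizes along which a block bootstrap bound on the test error can have vanishing coverage.

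## 1 Introduction

Let $f$ be a rule for forecasting a stationary time series $Y$, and let $X_i=L(Z_i,f)$ be its loss on the chunk $Z_i=(Y_i,\dots,Y_{i+d-1})$. Cutting the first $2n$ chunks in half gives a training error, a test error and a gap:
$$
\hat R_n=\frac1n\sum_{i=1}^nX_i,\qquad \tilde R_n=\frac1n\sum_{i=n+1}^{2n}X_i,\qquad \hat\eta_n=\tilde R_n-\hat R_n .
$$
Both errors converge to the long-run average loss $R$, which for an ergodic source is the risk. Lunde and Shalizi (2017) obtain generalization bounds by bootstrapping this gap. A central step in their argument is that, under $\beta$-mixing, the two halves of the sample are asymptotically independent. When the limiting variance is positive, it follows that
$$
p_n\equiv P(\hat\eta_n>0)\to 1/2 .
$$

A test error that is reliably above the training error is usually taken as evidence of overfitting. We ask whether dependence can produce the same effect. To isolate dependence, we hold $f$ fixed and assume only stationarity. At any one sample size the effect is easy to produce: a sawtooth that rises slowly and drops rarely makes $p_n$ as close to one as we like. Can a single process have $p_n\to1$? With the risk in place of the test error, the answer is yes. Feller (1945) gives IID integrable losses for which $P(R>\hat R_n)\to1$.

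We show that for the test error the answer is no. The probability $p_n$ can approach one on half of all sample sizes, counted logarithmically, and on no more (Theorem 3.1). The reason is geometric. A positive gap says that the cumulative loss is convex at scale $n$. A convex function departs from a straight line quadratically, while the cumulative loss grows at most linearly. Convexity can therefore hold on only half of the scales. Some averaging over $n$ is necessary, because $p_n$ can tend to one along the powers of two (Proposition 4.2).

We also bound the probability itself. For a randomized split with separated folds, the sharp bound is $3/4$ (Theorem 3.2). For 0–1 loss it holds up to $O(1/\log N)$ at every horizon $N$, uniformly over stationary processes. One construction shows that both theorems are sharp (Section 4).

### 1.1 Related work

Results on sample splitting for time series, including Lunde and Shalizi (2017) and Lunde (2019), assume that dependence decays. Without such an assumption, the known results control the *size* of the gap. The oscillation inequalities of Jones, Kaufman, Rosenblatt and Wierdl (1998) show that it is small at most dyadic scales. Drucker (2013) and Qiao and Valiant (2019) choose the scale at random and obtain mean squared error $O(1/\log N)$ for arbitrary bounded sequences. We borrow their device of a random scale. Their bounds place no restriction on the sign of the gap.

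Signs have been studied along sample paths. Halász (1976) studies the sign changes of centered ergodic sums. The closest work to ours is Mondal, Rosenblatt and Wierdl (2024), who study the fluctuation and non-monotonicity of ergodic averages and construct subsequences along which the averages are eventually monotone. Sign changes along almost every path are compatible with a probability tending to one, as Feller's example shows. We know of no earlier result that keeps $p_n$ from tending to one under stationarity alone.

The proof of Theorem 3.2 rests on an analogue of Hilbert's inequality. Related four-term singular forms are bounded by Kovač (2012) and Durcik (2015), and the idea of combining positivity in each variable with symmetry comes from their telescoping arguments. Here we need the exact constant, on the integer lattice. The logarithmic cost of expanding the sign function in sines is familiar from triangular truncation (Kwapień and Pełczyński, 1970).

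## 2 Comparing Training and Test Errors

### 2.1 Three ways to split the record

Define the cumulative loss by $S_0=0$ and $S_t-S_{t-1}=X_t$ for all $t\in\mathbb Z$. Write
$$
D_h(s)=S_{s+h}-2S_s+S_{s-h}.
$$
For *equal halves* we have $n\hat\eta_n=D_n(n)$, so $p_n=P(D_n(s)>0)$ for every $s$.

Now take a record of length $u+v$. For *adjacent folds*, we train on the first $u$ losses and test on the remaining $v$. The gap is
$$
\hat\eta_{u,v}=\frac{S_{u+v}-S_u}{v}-\frac{S_u}{u}.
$$
For *separated folds*, we train on the first $\min(u,v)$ losses, test on the last $\min(u,v)$, and discard those in between. The total test loss minus the total training loss is then
$$
G(u,v)=S_{u+v}-S_u-S_v .
$$
We use this formula to define $G$ for all $u,v\in\mathbb Z$.

### 2.2 Averaging over sample sizes

The *upper logarithmic average* of a sequence $(x_n)$ is $\limsup_N(\log N)^{-1}\sum_{n\le N}x_n/n$. The *upper logarithmic density* of a set is that of its indicator. We drop the word "upper" when the limit exists.

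For the two-parameter splits, let
$$
w(u,v)=\frac{uv}{(u^2+v^2)^2}.
$$
Under $P_N$, the pair $(U,V)$ is drawn from $\{1,\dots,N\}^2$ with probability proportional to $w$, independently of the data. By a Riemann sum, the pairs with $\max(u,v)=n$ have total weight $1/(2n)+O(n^{-2})$. Hence
$$
\sum_{u,v=1}^Nw(u,v)=\tfrac12\log N+O(1),\qquad \sum_{u,v=1}^N(u+v)\,w(u,v)=O(N).\tag{1}
$$

## 3 Main Results

### 3.1 Preliminaries

We use two conditions.

- **C1.** $(X_i)_{i\in\mathbb Z}$ is strictly stationary and $E|X_0|<\infty$.
- **C2.** $\hat R_n-R=O_P(n^{H-1})$ for some $H\in[0,1]$, where $R$ is the almost sure limit of $\hat R_n$.

By the ergodic theorem, C1 implies C2 with $H=1$. The root-$n$ rate corresponds to $H=1/2$. Subtracting the shift-invariant variable $R$ from every loss preserves stationarity and all the gaps, so we may assume $R=0$ when using C2.

**Theorem 3.1.** *For every $\gamma>0$ there is an $\epsilon>0$, depending only on $\gamma$, such that under C1 and C2 the set*
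$$
A_\epsilon=\big\{n:\ P(\hat\eta_n>0)>1-\epsilon\ \text{ or }\ P(\hat\eta_n<0)>1-\epsilon\big\}
$$
*has upper logarithmic density at most $H/2+\gamma$.*

In particular, any set along which $p_n\to1$ has upper logarithmic density at most $H/2\le1/2$. Taking $\gamma=1/4$ also gives an absolute constant $c>0$ such that the upper logarithmic average of $p_n$ is at most $1-c$.

**Theorem 3.2.** *Assume C1 and C2, and write $G=G(U,V)$.*

*(a) We have*
$$
\limsup_{N\to\infty}\,|P_N(G>0)-P_N(G<0)|\le H/2 .
$$
*Hence $\limsup_NP_N(G>0)\le 1/2+H/4\le3/4$.*

*(b) If the losses take values in $\{0,1\}$, then $P_N(G>0)\le 3/4+C/\log N$ for all $N\ge2$, where $C$ is an absolute constant.*

*(c) For adjacent folds, $\limsup_NP_N(\hat\eta_{U,V}>0)\le 3/4+H/8\le7/8$.*

**Theorem 3.3.** *For each $H\in(0,1]$ there is an ergodic process with values in $[0,1]$, satisfying C1 and C2, for which:*

*(a) $p_n\to1$ along a set of logarithmic density $H/2$;*

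*(b) $P_N(G>0)\to1/2+H/4$ and $P_N(G<0)\to1/2-H/4$;*

*(c) the logarithmic average of $p_n$ and the limit of $P_N(\hat\eta_{U,V}>0)$ both equal $2/3+H/6$.*

*For $H=1$, the process can be chosen to take values in $\{0,1\}$.*

We prove the first two theorems in this section and the third in Section 4.

### 3.2 Proof of Theorem 3.1

The proof has three steps. First, if a positive fraction of the sample sizes at some scale have $p_n$ near one, then the cumulative loss is nearly convex along a fixed arithmetic progression. Second, near convexity forces a certain distance from linearity to grow quadratically. Third, this distance never decreases and is $O_P(n^H)$, which limits how often such growth can occur.

For $z:\mathbb Z\to\mathbb R$, we measure the failure of convexity by
$$
\nu_r(z)=r^{-3}\sup_\ell\#\{-r\le s_1<s_2<s_3\le r:\ z(s_1)<\ell(s_1),\ z(s_2)\ge\ell(s_2),\ z(s_3)<\ell(s_3)\}.
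$$
Here and below, $\ell$ ranges over affine functions.

**Lemma 3.4.** *Let $\delta\in(0,1)$, $J=\lceil2/\delta\rceil$, $Q=J!$ and $z(s)=S_{Qs}$. Suppose that $N\ge J$, and that $p_h>1-\epsilon$ for all $h$ in a set $B\subset[N,2N)$ with $|B|\ge\delta N$. Then for $r\ge N$,*
$$
E\,\nu_r(z)\le C_\delta\,(N/r+\epsilon r/N),
$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* Let $I=[-Qr,Qr]\cap\mathbb Z$ and $e_\ell(s)=\mathbf 1\{S_s<\ell(s)\}$. Put
$$
\rho(d)=E\sup_\ell\sum_{s\in I}|e_\ell(s+d)-e_\ell(s)| .
$$
The process $S$ has stationary increments, and the affine functions are closed under horizontal and vertical shifts. So $\rho$ is unchanged if $I$ is translated. It follows that $\rho$ is even and subadditive.

Take $h\in B$ and follow $e_\ell$ along a progression with step $h$. On the stretch between two runs of ones, the first maximizer $s$ of $S-\ell$ satisfies $D_h(s)<0$. Thus, for any $\ell$, the number of changes of $e_\ell$ is at most two plus twice the number of points with $D_h<0$. Summing over the $h$ residue classes gives
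$$
\rho(h)\le\rho_0\equiv4N+2\epsilon|I| .
$$

Now let $0\le d\le N/J$. The $J+1$ sets $B+jd$, $0\le j\le J$, lie in $[N,3N)$, so two of them intersect. Hence $jd\in B-B$ for some $1\le j\le J$. Since $j$ divides $Q$, we get $\rho(Qd)\le2Q\rho_0$. Every integer in $[0,2N)$ is a sum of at most $4J$ such values of $d$. Therefore
$$
\rho(Qd)\le8JQ\rho_0\qquad(0\le d<2N).\tag{2}
$$

Fix $h\in B$. Given $1\le u,v\le2r$, round them down to multiples $u',v'$ of $h$. Then
$$
\begin{aligned}
e_\ell(s-Qu)\,(1-e_\ell(s))\,e_\ell(s+Qv)\le{}& e_\ell(s-Qu')\,(1-e_\ell(s))\,e_\ell(s+Qv')\\
&+|e_\ell(s-Qu)-e_\ell(s-Qu')|+|e_\ell(s+Qv)-e_\ell(s+Qv')| .
\end{aligned}
$$
The first term on the right vanishes unless $D_h<0$ at some point of $s+h\mathbb Z$ strictly between $s-Qu'$ and $s+Qv'$. This event does not involve $\ell$, and its probability is at most $4Qr\epsilon/N$.

Sum over $s\in I$, take the supremum over $\ell$, and take expectations. By (2), the result is at most
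$$
4Qr\epsilon|I|/N+16JQ\rho_0 .
$$
Each triple counted by $\nu_r(z)$ corresponds to $s=Qs_2$, $u=s_2-s_1$, $v=s_3-s_2$. Summing over the $4r^2$ pairs $(u,v)$ and dividing by $r^3$ proves the lemma. $\square$

Our distance from linearity has to ignore rare outliers while remaining monotone in the window length. We obtain both properties by requiring one line to fit at all smaller scales.

**Definition.** $M_r(t)$ is the infimum of the $\lambda\ge0$ for which some affine $\ell$ satisfies
$$
\#\{s:\ |s-t|\le j,\ |z(s)-\ell(s)|>\lambda\}\le\frac{2j+1}{10}\qquad\text{for all }0\le j\le r .
$$

Then $M_r(t)$ is nondecreasing in $r$. It is unchanged if we negate $z$ or add an affine function to it.

We will use the discrete maximal inequality in the following form. If $F\subset\mathbb Z$ is finite, then at most $20|F|$ integers are centers of intervals in which $F$ has density above $1/10$. To see this, pass to a subfamily of these intervals that has the same union and covers no point more than twice.

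**Lemma 3.5.** *Let $\delta\in(0,1)$, and let $m\ge8$ be a power of two. There are $\nu_0>0$ and $r_0$ with the following property. If $r\ge r_0$ is a multiple of $m$ and $z:\mathbb Z\to\mathbb R$ satisfies $\nu_{2r}(z)\le\nu_0$, then*
$$
M_r(t)\ge\Gamma\,M_{r/m}(t),\qquad \Gamma=2^{-13}\delta m^2,
$$
*for all but a fraction $\delta$ of the points $t\in\{1,\dots,r/8\}$.*

*Proof.* Suppose not. Take a sequence of counterexamples with $r\to\infty$ and $\nu_{2r}(z)\to0$, and call $t$ *bad* if the inequality fails there. Let $t_0$ minimize $M_r$ over $\{1,\dots,r/8\}$. We can choose $\lambda>M_r(t_0)$ such that
$$
M_{r/m}(t)>\lambda/\Gamma\quad\text{for every bad }t.\tag{3}
$$
Let $\ell$ be a line that fits with tolerance $\lambda$ in the definition of $M_r(t_0)$. Put
$$
y(x)=\lambda^{-1}(z-\ell)(t_0+rx),\qquad x\in r^{-1}\mathbb Z\cap[-1,1].
$$
Along a subsequence, the empirical distribution of the points $(x,y(x))$ converges weakly to a law $\mu$ on the compact space $[-1,1]\times[-\infty,\infty]$. The first marginal of $\mu$ is uniform, and $\mu(|y|\le1)\ge9/10$. So every $x$ lies under a support point, and every closed interval of length $1/4$ lies under a support point with $|y|\le1$.

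Take three support points $(x_i,y_i)$ with $x_1<x_2<x_3$ and $y_1,y_3<\infty$. No line can pass strictly above the outer two and strictly below the middle one. Otherwise it would do the same for small neighborhoods of the three points. These have positive mass, which would contradict $\nu_{2r}(z)\to0$. Hence
$$
y_2\le\theta y_1+(1-\theta)y_3,\qquad\theta=\frac{x_3-x_2}{x_3-x_1}.\tag{4}
$$

Choose outer points with $|y|\le1$ over $[-1,-3/4]$ and $[3/4,1]$. Then (4) shows that every support point over $(-3/4,3/4)$ has $y\le1$. For such a point with $x\le0$, apply (4) again with that point first, and with points over $[1/4,1/2]$ and $[3/4,1]$ having $|y|\le1$. Here $\theta\ge1/8$, so $y\ge-15$. The case $x\ge0$ is symmetric.

By (4), any selection of one support point over each $x\in(-3/4,3/4)$ is therefore a finite convex function, and so is continuous. Two continuous selections cannot differ at exactly one point. Thus, over this interval, the support is the graph of a single convex function $g$ with values in $[-15,1]$. Its right derivative satisfies $|g'|\le64$ on $[-1/2,1/2]$. By weak convergence, the set
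$$
F=\{t_0+rx:\ |x|\le1/2,\ |y(x)-g(x)|\ge m^{-2}\}
$$
has $o(r)$ elements.

For $t=t_0+rx\in\{1,\dots,r/8\}$, let $\Delta(x)=g'(x+1/m)-g'(x-1/m)$. On $[x-1/m,x+1/m]$, the function $g$ is within $\Delta(x)/m$ of its tangent at $x$. When we sum $\Delta$ over these $r/8$ points, each increment of $g'$ is counted at most $2r/m$ times. The average of $\Delta$ is thus at most $2^{11}/m$. So $\Delta(x)\le2^{12}/(\delta m)$ for all but a fraction $\delta/2$ of the points.

By the maximal inequality applied to $F$, all but $o(r)$ of the remaining points satisfy
$$
M_{r/m}(t)\le\lambda\,(2^{12}/\delta+1)\,m^{-2}\le\lambda/\Gamma .
$$
By (3), the fraction of bad points is at most $\delta/2+o(1)$. This is a contradiction. $\square$

We can now prove the theorem. Choose $\delta\le1/16$ small, and then $m=2^l$ large, so that $\Gamma>1$ and
$$
\frac{l}{(1-\sqrt\delta)\log_2\Gamma}\le\frac12+\frac\gamma2,\qquad\frac{2\delta}{\log2}\le\frac\gamma2.\tag{5}
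$$
This is possible because $\log_2\Gamma=2l+\log_2\delta-13$. Take $Q$, $z$ and $C_\delta$ from Lemma 3.4, and $\nu_0$ from Lemma 3.5. Choose an integer $a\ge l$, and then $\epsilon>0$, such that
$$
C_\delta(2^{-a-1}+2^{a+1}\epsilon)\le\delta\nu_0,\qquad 5Q\epsilon<\delta .
$$
All these choices depend only on $\gamma$. Write $M_r=M_r(0)$. We may assume that $A_\epsilon$ is not empty.

*Growth.* Call $k$ *dense* if, for one of the two signs, at least $\delta2^k$ integers $n\in[2^k,2^{k+1})$ give $\hat\eta_n$ that sign with probability above $1-\epsilon$. For large dense $k$ and $r=2^{k+a}$, Lemma 3.4 and Markov's inequality give $P(\nu_{2r}(\pm z)>\nu_0)\le\delta$ for the appropriate sign. Lemma 3.5 and stationarity then give
$$
P(E_k)\ge1-2\delta,\qquad E_k=\{M_{2^{k+a}}\ge\Gamma M_{2^{k+a-l}}\}.\tag{6}
$$

*Lower bound.* Fix $h\in A_\epsilon$. The identity
$$
D_{Qh}(s)=\sum_{|j|<Q}(Q-|j|)\,D_h(s+jh)
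$$
shows that $P(D_{Qh}(s)=0)\le2Q\epsilon$. If $M_{2h}=0$, then $z$ is exactly affine on at least nine tenths of $[-2h,2h]$. In that case $D_{Qh}(Qs)=0$ for at least two fifths of the integers $s\in[-h,h]$. By Markov's inequality, $P(M_{2h}=0)\le5Q\epsilon<\delta$. So there is a $c_0>0$ with
$$
P(M_{2h}\ge c_0)\ge1-\delta.\tag{7}
$$

*Upper bound.* Take $\ell=0$ and apply the maximal inequality to $\{|s|\le2r:|z(s)|>\lambda\}$. Averaging over $t\in[-r,r]$ gives
$$
P(M_r>\lambda)\le40\max_{|s|\le2r}P(|S_{Qs}|>\lambda).
$$
By C2 with $R=0$, there is a $C_0$ such that
$$
P(M_r\le C_0r^H)\ge1-\delta\quad\text{for all }r\ge1.\tag{8}
$$

*Counting.* Fix $k_0$ large, and let $K$ be the number of dense $k$ in $[k_0,k_1]$. By (6), with probability at least $1-2\sqrt\delta$, at least $(1-\sqrt\delta)K$ of the corresponding events $E_k$ occur. Since $2\sqrt\delta+2\delta<1$, there is an outcome for which this happens together with the events in (7) and (8), the latter at $r=2^{k_1+a}$. For that outcome, monotonicity of $M_r$ gives
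$$
(1-\sqrt\delta)K\log_2\Gamma\le\sum_{k=k_0}^{k_1}\log_2\frac{M_{2^{k+a}}}{M_{2^{k+a-l}}}\le l\log_2\frac{M_{2^{k_1+a}}}{c_0}\le lHk_1+O(1).
$$
By (5), the dense $k$ have upper density at most $H/2+\gamma/2$. A dense $k$ contributes at most $\log2+o(1)$ to $\sum_{n\in A_\epsilon}1/n$, and any other $k$ contributes at most $2\delta$. The second inequality in (5) completes the proof. $\blacksquare$

### 3.3 Proof of Theorem 3.2

We first bound the weighted sum of $E\sin(\xi G)$, uniformly in the frequency and the horizon. We then expand the sign function in sines. Let $\phi(u)=(1-|u|/N)_+$ and $w_N(u,v)=w(u,v)\phi(u)\phi(v)$.

**Lemma 3.6.** *For every stationary sequence $X$, every $N$ and every real $\xi$,*
$$
\Big|\sum_{u,v\ge1}w_N(u,v)\,E\sin\big(\xi G(u,v)\big)\Big|\le\frac\pi8 .
$$

*Proof.* Fix $u\ge1$. The sequence $g_v=\exp\{i\xi(S_{u+v}-S_v)\}$ is stationary, and $Ee^{i\xi G(u,v)}=E\,g_v\bar g_0$. This is a positive definite function of $v$, and so is $\phi$. By Herglotz's theorem there is a probability measure $\sigma_u$ on $[0,2\pi)$ such that
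$$
\phi(v)\,Ee^{i\xi G(u,v)}=\int e^{i\omega v}\,\sigma_u(d\omega).
$$

For $0\le\omega\le2\pi$, define
$$
K_u(\omega)=2\pi\sum_{j\ge0}(\omega+2\pi j)\,e^{-u(\omega+2\pi j)} .
$$
Summing the series gives $K_u(0)=K_u(2\pi)=\pi^2/\sinh^2(\pi u)$. The function $K_u$ is a positive affine function times $e^{-u\omega}$, so it is log-concave. Its minimum is therefore attained at the endpoints.

The Fourier coefficients of $K_u$ are $\int_0^\infty\omega e^{-(u+iv)\omega}d\omega=(u+iv)^{-2}$, which are absolutely summable. Hence $K_u(\omega)=\sum_{v\in\mathbb Z}(u+iv)^{-2}e^{i\omega v}$. Integrating against $\sigma_u$ and pairing $v$ with $-v$, we obtain
$$
\frac{\pi^2}{\sinh^2(\pi u)}\le\frac1{u^2}+2\sum_{v\ge1}\phi(v)\left[\frac{u^2-v^2}{(u^2+v^2)^2}\,E\cos(\xi G(u,v))+2w(u,v)\,E\sin(\xi G(u,v))\right].
$$

Multiply by $\phi(u)$ and sum over $u\ge1$. Since $G(u,v)=G(v,u)$, the cosine terms cancel. Using $\sinh x>x$ and $\phi\le1$, we are left with
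$$
4\sum_{u,v\ge1}w_N(u,v)\,E\sin(\xi G(u,v))\ge-\sum_{u\ge1}\left(\frac1{u^2}-\frac{\pi^2}{\sinh^2(\pi u)}\right)=-\frac\pi2 .
$$
The last step uses the classical identity $\sum_{u\ge1}\sinh^{-2}(\pi u)=\frac16-\frac1{2\pi}$. It is the value $E_2(i)=3/\pi$ of the weight-two Eisenstein series, which follows from its transformation law (Serre, 1973, Ch. VII, §4.4). Replacing $\xi$ by $-\xi$ gives the upper bound. $\square$

By (1), $\sum_{u,v\le N}(w-w_N)=O(1)$. It therefore suffices to work with the weights $w_N$.

*Part (a).* Put $\lambda=1/\log N$ and $\Lambda=N^H\log N$, and let
$$
\psi(x)=\frac2\pi\Big(\arctan\frac x\lambda-\arctan\frac x\Lambda\Big)=\frac2\pi\int_0^\infty\sin(\xi x)\,\frac{e^{-\lambda\xi}-e^{-\Lambda\xi}}{\xi}\,d\xi .
$$
For large $N$, the fraction in the integrand is positive and has integral $\log(\Lambda/\lambda)$. Lemma 3.6 gives
$$
\Big|\sum_{u,v\ge1}w_N(u,v)\,E\psi(G(u,v))\Big|\le\frac14\log\frac\Lambda\lambda=\frac H4\log N+o(\log N).
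$$
To pass from $\psi$ to the sign function, with $\operatorname{sgn}0=0$, note that
$$
|\operatorname{sgn}x-\psi(x)|\le\sqrt\lambda+\min(1,|x|/\Lambda)+\mathbf 1\{0<|x|\le\sqrt\lambda\}.
$$
By C2, the variables $G(u,v)/N^H$ with $u,v\le N$ are uniformly tight. So the first two terms contribute $o(\log N)$ to the weighted sum. The third does too, by Lemma A.1. Dividing by the total weight in (1) proves (a).

*Part (b).* Here $G(u,v)$ is an integer with $|G(u,v)|\le\min(u,v)$. For integers $x$,
$$
\operatorname{sgn}x=\frac1\pi\int_0^\pi\sin(\xi x)\cot(\xi/2)\,d\xi .
$$
The integrand is at most $2|x|$ in absolute value. By (1), the range $\xi<1/N$ contributes $O(1)$ to the weighted sum. By Lemma 3.6, the remaining range contributes at most
$$
\frac18\int_{1/N}^\pi\cot(\xi/2)\,d\xi=\frac14\log N+O(1).
$$
All constants are absolute. Dividing by the total weight gives $|P_N(G>0)-P_N(G<0)|\le1/2+O(1/\log N)$, which implies (b).

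*Part (c).* We have $\hat\eta_{u,v}>0$ exactly when $S_u<\frac{u}{u+v}S_{u+v}$. If both $\hat\eta_{u,v}$ and $\hat\eta_{v,u}$ are positive, adding the two inequalities gives $G(u,v)>0$. Since $w$ is symmetric, part (a) yields
$$
2P_N(\hat\eta_{U,V}\le0)\ge P_N(G\le0)\ge\frac12-\frac H4-o(1).\qquad\blacksquare
$$

### 3.4 Application to the block bootstrap

Run Algorithm 1 of Lunde and Shalizi (2017) with the fixed rule $f$ and block length $b(n)$. It draws training and test sets independently by the circular block bootstrap. Let $q_n^*$ be the $1-\alpha$ quantile of the bootstrap distribution of the gap, where $0<\alpha<1/2$. The resulting bound covers the test error with probability
$$
c_n=P(\tilde R_n\le\hat R_n+q_n^*).
$$

**Corollary 3.7.** *Under C1, for any block lengths, every set along which $c_n\to0$ has upper logarithmic density at most $1/2$. Conversely, there is an ergodic sequence of 0–1 losses such that, for every $\alpha$ and every $b(n)=O(\sqrt n)$, we have $c_n\to0$ along a set of logarithmic density $1/2$. For this sequence, $c_n$ has logarithmic average $1/6$.*

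*Proof.* The bootstrap gap is a difference of two conditionally IID variables, so $q_n^*\ge0$ and $c_n\ge1-p_n$. The first claim follows from Theorem 3.1.

For losses in $[0,1]$, the bootstrap gap has conditional variance at most $b(n)/(2n)$. Chebyshev's inequality gives $q_n^*=O(n^{-1/4})$. Now take the 0–1 process of Theorem 3.3. We show in Section 4.1 that, along a set of logarithmic density one, it satisfies $|\hat\eta_n|\ge n^{-o(1)}$ with probability tending to one. Along that set $c_n=1-p_n+o(1)$, and Theorem 3.3 gives the remaining claims. $\square$

*Remark 1.* The asymptotic bounds in Theorems 3.1 and 3.2 extend to any fitted rule that equals a fixed $f$ with probability tending to one. An example is empirical risk minimization over a finite class with a unique risk minimizer, for an ergodic source. Some restriction is necessary, since a rule that interpolates noisy training data can have a positive gap with probability tending to one.

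## 4 Extremal Processes

Both constructions use a Haar-random 2-adic integer $\omega$, that is, a sequence of IID fair binary digits. The map $\omega\mapsto\omega+1$ is ergodic.

### 4.1 Multiscale sawtooth DGP

Fix $H\in(0,1]$. For $k\ge2$, let $T_k=2^{k^2}$ and $a_k=T_k^H/k^2$. Let the variables $W_{k,\tau}$, $\tau\in\mathbb Z$, be independent of each other and of $\omega$, with $\log W_{k,\tau}$ uniform on $[-\log k,0]$.

The *cycles of level $k$* are the intervals $[\tau,\tau+T_k)$ with $\omega+\tau\equiv0\pmod{T_k}$. On such a cycle, put
$$
\Phi_k(t)=a_kW_{k,\tau}\min(x,1-x)^2,\qquad x=(t-\tau)/T_k .
$$
Define
$$
X_t=\sum_{k\ge2}\big[\Phi_k(t)-\Phi_k(t-1)\big].
$$
The $k$th term is bounded by $a_k/T_k\le k^{-2}$, so $|X_t|<1$. The process is a factor of the product of an ergodic system and an IID sequence, so it is stationary and ergodic. It satisfies C2, because
$$
|S_n|\le\sum_ka_k\min(1,n/T_k)\le n^H .
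$$

We treat the three splits together. Fix $K>1$. A *contrast of size $n$* is a sum $\mathcal C=\sum_ic_iS_{t_i}$ over three or four times $0=t_1<t_2<\cdots$, such that:

- $\sum c_i=\sum c_it_i=0$;
- the numbers $|c_i|$, $(t_{i+1}-t_i)/n$ and $\sum c_it_i^2/n^2$ all lie in $[1/K,K]$.

**Lemma 4.1.** *Fix $\kappa>0$ and write $n=T_k4^{k\theta}$. As $k\to\infty$, the following hold uniformly over contrasts of size $n$.*

*(i) If $1-H/2+\kappa\le\theta\le1-\kappa$, then $P(\mathcal C>0)\to1$.*

*(ii) If $\kappa\le\theta\le1-H/2-\kappa$, then $P(\mathcal C>0)$ tends to the fraction of the $c_i$ that are positive.*

*In both cases $|\mathcal C|\ge a_k/(4k^2)=n^{H-o(1)}$ with probability tending to one.*

*Proof.* We have $\mathcal C=\sum_j\sum_ic_i\Phi_j(t_i)$. The levels $j<k$ contribute $O(a_k4^{-kH})$ in total, and level $k$ contributes $O(a_k)$.

With probability $1-O(\sum_{j>k}n/T_j)\to1$, the $t_i$ lie in a single half-cycle at every level $j>k$. On that half-cycle, $\Phi_j$ is a quadratic whose leading coefficient lies between $a_j/(jT_j^2)$ and $a_j/T_j^2$. So each of these levels contributes a positive amount. Their total lies between constant multiples of $B_k/k$ and $B_k$, where
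$$
B_k=a_k\,4^{k(H+2\theta-2)} .
$$
In case (i), this total exceeds $a_k$ by a factor exponential in $k$, which proves the claims.

In case (ii), the levels other than $k$ together contribute an exponentially small multiple of $a_k$. The $t_i$ lie in distinct cycles of level $k$, so their multipliers $W$ are IID and independent of $\omega$. The logarithms of the factors $|c_i|\min(x_i,1-x_i)^2$ are bounded in probability. The absolute differences between the logarithms of the multipliers diverge in probability.

Hence, with probability tending to one, the term with the largest multiplier exceeds in absolute value both $a_k/k^2$ and twice the sum of the other level-$k$ terms. It then determines the sign of $\mathcal C$. Its index is uniformly distributed, which proves the claims. $\square$

*Proof of Theorem 3.3.* The block $[T_k,T_{k+1})$ has logarithmic length $(2k+1)\log2$, which is negligible compared with $\log T_k$. So $\theta$ is asymptotically uniform on $[0,1]$ under logarithmic weights.

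The variable $n\hat\eta_n$ is a contrast with two positive coefficients out of three. Letting $\kappa\to0$ slowly in Lemma 4.1 gives (a). It also shows that the logarithmic average of $p_n$ is
$$
\frac H2+\frac23\Big(1-\frac H2\Big)=\frac23+\frac H6 .
$$

Under $P_N$, put $n=\max(U,V)$. By Section 2.2, $n$ has logarithmic weights up to a summable error. Outside an event whose limiting probability vanishes as $K\to\infty$, both $n\hat\eta_{U,V}$ and $G(U,V)$ are contrasts of size $n$. The first has two positive coefficients out of three, and the second has two out of four. Lemma 4.1 gives (b) and the rest of (c).

Replacing $X_t$ by $(1+X_t)/2$ gives losses in $[0,1]$. For $H=1$, draw conditionally independent Bernoulli losses with these means. The process remains ergodic. Each contrast changes by $O_P(\sqrt n)$, which is negligible compared with $n^{1-o(1)}$. $\blacksquare$

*Remark 2.* The example also applies to fitted autoregressions. With $X_t\in[0,1]$, let $Y_t=\pm\sqrt{1+X_t}$, where the signs are IID, fair and independent of $X$. Lagged products of $Y$ are bounded martingale differences, so the least squares AR($p$) coefficients are $O_P(n^{-1/2})$. Under squared error, the gap of the fitted model is then $\hat\eta_n+O_P(1/n)$, where $\hat\eta_n$ is the gap of the zero predictor. By Lemma 4.1, Theorem 3.3(a) holds for the fitted model too.

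### 4.2 A DGP for doubling sample sizes

Learning curves are often evaluated at sample sizes that double. These have logarithmic density zero, and along them the gap can be positive with probability tending to one.

**Proposition 4.2.** *There is a bounded stationary ergodic process, satisfying C2 with $H=0$, for which $p_{2^k}\to1$.*

*Proof.* For a 2-adic integer $x$ and $j\ge1$, let $s_j(x)$ be the sum of the digits in positions $0,\dots,16^j-1$. Put
$$
\kappa_j(x)=\lfloor2^{-j}s_j(x)\rfloor,\qquad F_j(x)=\left(\frac{x\bmod2^{\kappa_j(x)}}{2^{\kappa_j(x)}}\right)^2 .
$$
Let $\Phi(t)=\sum_j2^{-j}F_j(\omega+t)$ and $X_t=\Phi(t)-\Phi(t-1)$. The partial sums of $X$ are bounded.

Take $n=2^k$. Since $F_j$ has period $2^{16^j}$, the levels with $16^j\le k$ contribute nothing to $\hat\eta_n$. Call a level with $16^j>k$ *irregular* if any of the following holds:

1. $\kappa_j$ is not constant on $\{\omega,\omega+n,\omega+2n\}$;
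2. $k<\kappa_j(\omega)\le k+j$;
3. the digits of $\omega$ in positions $k+1,\dots,k+j$ all equal one.

The law of $s_j(\omega)$ is binomial, so it is unimodal with largest atom $O(4^{-j})$. Thus each value of $\kappa_j(\omega)$ has probability $O(2^{-j})$, and so does each residue of $s_j(\omega)$ modulo $2^j$.

Adding $n$ or $2n$ changes two digits on average. Event 1 requires either that more than $2^{j/2}$ digits change, or that $s_j(\omega)$ lie within $2^{j/2}$ of a multiple of $2^j$. Its probability is therefore $O(2^{-j/2})$. Events 2 and 3 have probability $O(j2^{-j})$. Summing over $j$, no level is irregular with probability $1-O(k^{-1/8})$.

On this event, a level with $\kappa_j(\omega)\le k$ contributes zero. At a level with $\kappa_j(\omega)>k+j$, adding $2n$ does not wrap around modulo $2^{\kappa_j(\omega)}$, so the contribution is strictly positive. Such levels exist almost surely, because $\kappa_j(\omega)\sim8^j/2$. Hence $p_{2^k}\ge1-O(k^{-1/8})$. $\square$

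## 5 Discussion

Stationarity alone limits how consistently the future can look worse than the past. If a fitted model has a positive gap with probability tending to one on more than half of all sample sizes, counted logarithmically, then no fixed rule with stationary integrable losses could behave the same way. The same limit holds for the complete failure of any upper bound on the test error that is at least the training error.

Three questions remain open.

- **Adjacent folds.** Under $P_N$, the largest asymptotic probability of a positive gap lies between $5/6$ and $7/8$. We conjecture that it is $5/6$.
- **Equal halves.** The density $1/2$ is sharp, but we know only that the largest logarithmic average of $p_n$ lies in $[5/6,1-c]$. The compactness argument in Lemma 3.5 gives no explicit value for $c$.
- **Fitted models.** We do not know whether Theorem 3.1 extends to smooth finite-dimensional estimators whose estimation error is comparable to the gap.

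## Appendix A: Near Ties

The proof of Theorem 3.2(a) needs very small nonzero gaps to be rare. This requires no smoothness of the law of the losses.

**Lemma A.1.** *For every stationary sequence $X$ and every positive sequence $\lambda_N\to0$,*
$$
\sum_{u,v=1}^Nw(u,v)\,P\big(0<|G(u,v)|\le\lambda_N\big)=o(\log N).
$$

*Proof.* For $\lambda>0$, let $C_\lambda(u,v)=E\exp(-|G(u,v)|/\lambda)$. Let $C_0(u,v)=P(G(u,v)=0)$, which is the limit as $\lambda\downarrow0$. Since $e^{-|x|/\lambda}$ is a characteristic function, the first step in the proof of Lemma 3.6 shows that $C_\lambda$ is positive definite in each variable. The same holds for $C_0$.

Let $\pi_s$ be the probability distribution on $\mathbb Z$ proportional to $e^{-|u|/s}$. Its Fourier transform is
$$
\left[1+\frac{1-\cos\omega}{\cosh(1/s)-1}\right]^{-1},
$$
which is nonincreasing in $s$. Apply Herglotz's theorem and change one factor at a time. This shows that
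$$
m_s(\lambda)=\sum_{u,v\in\mathbb Z}\pi_s(u)\,\pi_s(v)\,C_\lambda(u,v)
$$
is nonincreasing in $s$ for each $\lambda\ge0$. Write $m_\infty(0)=\lim_{s\to\infty}m_s(0)$. For $s\ge s_0$,
$$
0\le m_s(\lambda)-m_s(0)\le m_{s_0}(\lambda)-m_\infty(0).
$$
The right side can be made arbitrarily small by taking $s_0$ large and then $\lambda$ small.

On the shell $s/2<\max(u,v)\le s$, we have $w(u,v)\le C\pi_s(u)\pi_s(v)$ for an absolute constant $C$. Also,
$$
P(0<|G(u,v)|\le\lambda)\le e\,[C_\lambda(u,v)-C_0(u,v)].
$$
The shell therefore contributes at most $Ce\,[m_s(\lambda_N)-m_s(0)]$. Summing over the $O(\log N)$ dyadic shells proves the lemma. $\square$
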